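\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\setlist[enumerate]{label=(\arabic*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\RW}{\mathrm{RW}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\DL}{\mathcal{D}_{[1,L]}}
\newcommand{\Row}{\mathcal{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Realizing Every Dissimilarity Matrix by Sliced Wasserstein Distances of Order $p>1$ between Persistence Diagrams}
\author{Claude}
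\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For $1<p<\infty$, the projected and reflected Sliced Wasserstein distances $\SW_p$ and $\RW_p$ between persistence diagrams are known to violate the triangle inequality. We show that, for each of them, every symmetric matrix with zero diagonal and positive off-diagonal entries is exactly the distance matrix of some finite diagrams, and we find the threshold that governs this phenomenon. If the largest persistence is at most $L$ times the smallest, then every such matrix whose off-diagonal entries differ by a factor less than $L^{1-1/p}$ occurs, whatever its size, and this fails for every larger factor. On diagrams of any cardinality with persistences in $[1,L]$, both distances are equivalent to an explicit $\mathrm L_p$ distance with distortion $O(L^{1-1/p})$, and no metric or conditionally negative definite function has distortion below $L^{1-1/p}$. If the persistences are unrestricted, then $O(nR^{p/(p-1)})$ points per diagram suffice for every $n\times n$ matrix with off-diagonal entries in $[1,R]$, which is optimal up to a factor $O(\log n)$ when $p\le2$. As consequences, arbitrarily small noise can give any data set any distance matrix, up to scale, and training a support vector machine with the associated exponential kernels is NP-hard.
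\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A distance between persistence diagrams enters a kernel method only through the matrix of its values on the data. What the method can guarantee therefore depends on which matrices can occur. For the Sliced Wasserstein distance $\SW_1$, Carri\`ere, Cuturi, and Oudot \cite{CCO} proved that these matrices are conditionally negative definite (CND), so that their entrywise negative exponentials are positive semidefinite. For probability measures, Kolouri et al.\ \cite{KZR} proved the same for the squared sliced distance of order $2$.

Uribe Casta\~neda and Petrache \cite{UP} studied the order-$p$ distance $\SW_p$ between diagrams and its reflected variant $\RW_p$. They showed that neither is a metric for $p>1$ and that neither is CND for $p=2$. Their examples pair points of very large and very small persistence, and the ratio is $1000$ in their certificate for $p=2$. A related failure of the triangle inequality was known for the transport cost between signed measures \cite{Mainini}. On benchmark data, however, the order-$2$ kernels performed well in \cite{UP}, and their Gram matrices were almost positive semidefinite. That paper leaves open whether the CND property holds for the other orders $p>1$, and on which data and in which procedures its failure matters.

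One might thus hope that some weaker inequality survives for $p>1$, at least after the points of low persistence have been discarded. We determine how much survives. The \emph{spread} of a matrix is the ratio of its largest to its smallest off-diagonal entry, and the \emph{persistence ratio} of a family of diagrams is the ratio of the largest to the smallest persistence in it.

\subsection*{Contributions}

All results hold for $1<p<\infty$ and for each of $\SW_p$ and $\RW_p$. Implicit constants depend only on $p$.

\begin{enumerate}
\item \underline{An exact threshold.} Every dissimilarity matrix of spread less than $L^{1-1/p}$ is the distance matrix of a family with persistence ratio at most $L$. For every larger spread, some matrix is not. The threshold does not depend on the size of the matrix, and it is the same for the two distances.

\item \underline{Approximation by a metric.} On diagrams with persistences in $[1,L]$ and arbitrarily many points, the distances are equivalent to an $\mathrm L_p$ distance between explicit landscapes, with distortion $O(L^{1-1/p})$. This $\mathrm L_p$ distance is CND when $p\le2$. No metric and no CND function has distortion below $L^{1-1/p}$. In particular, the CND property fails for all $p>1$ and all $L>1$.

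\item \underline{The number of points.} With no restriction on the persistences, $O(nR^{p/(p-1)})$ points per diagram suffice for all $n\times n$ matrices of spread at most $R$. For $p\le2$, at least $\Omega(n+nR^{p/(p-1)}/\log n)$ points are necessary.

\item \underline{Consequences in learning.} Any finite data set can be given any distance matrix, up to a scalar factor, by adding points of arbitrarily small total persistence. Training a support vector machine (SVM) with the exponential kernel is NP-hard, and its decision function is either constant or discontinuous for the diagram distance $d_1$.
\end{enumerate}

Without a bound on $L$, the failure of the CND property can also be read off the examples of \cite[Section~4]{UP}, because the square root of a CND function satisfies the triangle inequality. Item~(2) shows that it does not require persistences of very different sizes.

The two-sided estimates of \cite{CCO,UP}, like those of the embeddings in \cite{BG,TEMPLE}, compare a representation with the matching distance $d_p$, and their constants depend on the number of points. Here the sliced distance is itself the object being approximated. Janthial and Lacombe \cite{JL} obtain a metric for every $p$ by slicing in a different way, so their results concern another distance. To our knowledge, the set of distance matrices of $\SW_p$ and $\RW_p$ has not been studied beyond the examples of \cite{UP}.

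\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} rewrites both distances in terms of growing bars. Section~\ref{sec:threshold} establishes the threshold, and Section~\ref{sec:landscape} constructs the landscapes. Section~\ref{sec:card} treats bounded cardinality, and Section~\ref{sec:learning} turns to learning. The counting argument for Section~\ref{sec:card} is given in Appendix~\ref{app:count}.

\section{Preliminaries}\label{sec:prelim}

This section recalls the definitions of \cite{UP} and two classical tools, and then derives the formulas on which the proofs rest. Throughout, $1<p<\infty$ and $q=p/(p-1)$, so that $1/q=1-1/p$. The letters $c,C$ denote positive constants that depend only on $p$, and $\asymp$ means equality up to such constants.

\subsection{Distances and dissimilarity matrices}

A \emph{diagram} is a finite multiset of points $(b,d)$ with $b<d$, and unions are taken with multiplicity. We describe a point by its \emph{midpoint} $m=(b+d)/2$ and its \emph{persistence} $w=d-b$. We write $\DL$ for the diagrams with all persistences in $[1,L]$, and $\mathcal D_{\le N}$ for those with at most $N$ points.

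For multisets $P=\{P_1\le\dots\le P_r\}$ and $Q=\{Q_1\le\dots\le Q_r\}$ in $\R$, let $\W_p^p(P,Q)=\sum_i|P_i-Q_i|^p$ and $F_P(x)=\#\{i:P_i\le x\}$. Among all bijections, the increasing matching $P_i\mapsto Q_i$ minimizes both the sum of the $p$-th powers of the displacements and the largest displacement.

\begin{definition}[\textbf{Sliced distances} \cite{CCO,UP}]\label{def:D}
Let $\pi_\theta(b,d)=b\cos\theta+d\sin\theta$, and set
\[
D(A,B)^p=\frac1\pi\int_{-\pi/2}^{\pi/2}\W_p^p\bigl(\pi_\theta(A\cup TB),\,\pi_\theta(B\cup TA)\bigr)\dd\theta .
\]
Then $D=\SW_p$ if $T(b,d)=(m,m)$, and $D=\RW_p$ if $T(b,d)=(d,b)$.
\end{definition}

From now on, $D$ is either of the two. It is homogeneous under dilations and invariant under a common shift of all midpoints. The formula also makes sense for \emph{diagonal points}, which have $w=0$; we use these only in intermediate steps. Since sorting is a Lipschitz operation, $D$ is a Lipschitz function of the coordinates of the points when the cardinalities are fixed.

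\begin{definition}[\textbf{Realization}]
A \emph{dissimilarity matrix} is a symmetric $n\times n$ matrix $M$, $n\ge2$, with zero diagonal and positive off-diagonal entries. Diagrams $A_1,\dots,A_n$ \emph{realize} $M$ if $D(A_i,A_j)=M_{ij}$ for all $i,j$.
\end{definition}

By homogeneity, $M$ is realized with persistence ratio at most $L$ if and only if a positive multiple of $M$ is realized in $\DL$.

Exact realizations will come from the \emph{Poincar\'e--Miranda theorem} \cite{Kulpa}. It states that a continuous map $F:[a,b]^k\to\R^k$ has a zero if, for every $i$, we have $F_i\le0$ on the face $y_i=a$ and $F_i\ge0$ on the face $y_i=b$.

Obstructions will come from the \emph{Paley matrix} \cite{Paley}. For a prime $n\equiv1\pmod 4$, let $S_{ij}$ be the Legendre symbol of $i-j$ modulo $n$. Then $S$ is symmetric, its diagonal is zero, its other entries are $\pm1$, and
\begin{equation}\label{eq:paley}
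S\one=0,\qquad S^2=nI-\one\one^\top .
\end{equation}
Hence $S$ has norm $\sqrt n$ and, as its trace is zero, it has both eigenvalues $\pm\sqrt n$ on $\one^\perp$. We denote by $M^{n,R}$ the dissimilarity matrix equal to $R$ where $S_{ij}=1$ and to $1$ where $S_{ij}=-1$.

\subsection{Bars and windows}

Let $\alpha\in[0,1]$, $\bar\alpha=1-\alpha$ and $\tau>0$. The \emph{bar} of the point $(m,w)$ at time $\tau$ is the interval $[m-\alpha\tau w,\,m+\bar\alpha\tau w]$. Let $A^-$ and $A^+$ be the multisets of left and right endpoints of the bars of $A$, and put
\[
e_{\alpha,\tau}(A,B)=\W_p^p(A^-\cup B^+,\ B^-\cup A^+).
\]

\begin{lemma}[\textbf{Directions as times}]\label{lem:bars}
We have
\[
D(A,B)^p=\sum_{\alpha\in\mathsf A}\int_0^\infty e_{\alpha,\tau}(A,B)\,\omega(\tau)\dd\tau,
\qquad
\omega(\tau)=\frac{2^{1+p/2}}{\pi}\bigl(1+|\mathsf A|^2\tau^2\bigr)^{-1-p/2},
\]
where $\mathsf A=\{0,1\}$ for $\SW_p$ and $\mathsf A=\{1/2\}$ for $\RW_p$.
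\end{lemma}

\begin{proof}
The integrand in Definition~\ref{def:D} is $\pi$-periodic, so we may integrate over $\varphi=\theta-\pi/4\in(-\pi/2,\pi/2)$. Put $x=\tan\varphi$. A point, its diagonal projection and its reflection are sent by $\pi_\theta$ to $\sqrt2\cos\varphi$ times $m+xw/2$, $m$ and $m-xw/2$, respectively. Moreover, $(\sqrt2\cos\varphi)^p\dd\varphi=2^{p/2}(1+x^2)^{-1-p/2}\dd x$. Now substitute $x=\pm2\tau$ for $\SW_p$ and $x=\pm\tau$ for $\RW_p$.
\end{proof}

The weight $\omega$ is decreasing and $\omega(\tau)\asymp(1+\tau)^{-p-2}$. We set $\Gamma=|\mathsf A|\int_0^\infty\tau^p\omega(\tau)\dd\tau$ and record three facts.

\begin{enumerate}[label=(F\arabic*)]
\item Matching the two endpoints of each bar shows that $e_{\alpha,\tau}(A,B)\le\tau^p\sum_{A\cup B}w^p$, and that the increasing matching moves no point by more than $\tau\max w$.
\item If all points of $A$ have persistence $w$, then $A^+$ is a translate of $A^-$, so $e_{\alpha,\tau}(A,\emptyset)=|A|(\tau w)^p$.
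\item Let $A=\bigcup_kA^k$ and $B=\bigcup_kB^k$. If the bars of the blocks $A^k\cup B^k$ lie in pairwise disjoint intervals, then the increasing matching respects the blocks, so $e_{\alpha,\tau}(A,B)=\sum_ke_{\alpha,\tau}(A^k,B^k)$. By (F1), it follows that $D(A,B)^p-\sum_kD(A^k,B^k)^p\to0$ as the blocks are shifted far apart, uniformly when their cardinalities, persistences and widths are bounded.
\end{enumerate}

Fix $\alpha$. A \emph{window} is a tuple $\xi=(\tau,s,t,k)$ with $\tau>0$, $s<t$ and $k\in\N=\{1,2,\dots\}$. On the windows we put the measure
\[
\dd\mu=p(p-1)(t-s)^{p-2}\,\omega(\tau)\dd\tau\dd s\dd t
\]
times the counting measure in $k$. With the bars taken at time $\tau$, let
\[
\beta_A(\tau,x,y)=F_{A^-}(x)-F_{A^+}(y),\qquad \ell_A(\xi)=\beta_A(\tau,s,t),\qquad u_A(\xi)=\beta_A(\tau,t,s).
\]
Up to the treatment of endpoints, $u_A$ is the number of bars that meet $[s,t]$, and $\ell_A$ is the number of bars that cover $[s,t]$ minus the number of bars inside it. We have $\ell_A\le u_A$ and $u_A\ge0$. Thus the sets
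\[
U_A=\{\xi:\ell_A(\xi)\ge k\},\qquad V_A=\{\xi:u_A(\xi)<k\}
\]
are disjoint. The next lemma is the classical expression of $\W_p$ through distribution functions (see \cite[Ch.~2]{BL}), arranged so that the two diagrams separate.

\begin{lemma}[\textbf{Window formula}]\label{lem:window}
We have $\displaystyle\int_0^\infty e_{\alpha,\tau}(A,B)\,\omega(\tau)\dd\tau=\mu(U_A\cap V_B)+\mu(U_B\cap V_A)$.
\end{lemma}

\begin{proof}
Let $P=A^-\cup B^+$ and $Q=B^-\cup A^+$. For $x<y$ we have $(y-x)^p=p(p-1)\iint_{x\le s<t<y}(t-s)^{p-2}\dd s\dd t$. The number of indices $i$ with $P_i\le s$ and $Q_i>t$ is
\[
\bigl(F_P(s)-F_Q(t)\bigr)_+=(\ell_A-u_B)_+=\#\{k\ge1:u_B<k\le\ell_A\}.
\]
Hence the pairs with $P_i<Q_i$ contribute $\mu(U_A\cap V_B)$. In the same way, those with $Q_i<P_i$ contribute the other term.
\end{proof}

\section{The exact threshold}\label{sec:threshold}

In this section we prove the main result of the paper.

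\begin{theorem}[\textbf{Exact threshold for realization}]\label{thm:main}
Let $1<p<\infty$, let $D$ be $\SW_p$ or $\RW_p$, and let $L\ge1$.
\begin{enumerate}
\item Every dissimilarity matrix of spread less than $L^{1-1/p}$ is realized by diagrams with persistence ratio at most $L$. In particular, every dissimilarity matrix is realized by some diagrams.
\item If $R>L^{1-1/p}$, then for all sufficiently large primes $n\equiv1\pmod4$, the matrix $M^{n,R}$ is not realized by diagrams with persistence ratio at most $L$, whatever their cardinalities.
\end{enumerate}
\end{theorem}

\paragraph{Strategy of the proofs.}
Consider a long row of points of persistence $w$ whose density is proportional to $1/w$. Away from its ends, the number of bars over a given location is nearly independent of $w$, so any two such rows are close. Nevertheless, the distance from the row to the empty diagram is proportional to $w^{1-1/p}$. For item~(1), we reserve a site for each index $i$, leave $A_i$ empty there, and let every other $A_j$ place a row whose persistence encodes $M_{ij}$. For item~(2), we show that shrinking a window by a factor slightly larger than $L$ removes the effect of the persistences. What remains is a count of entries of the Paley matrix, which \eqref{eq:paley} controls. Rows of points of equal persistence appear, for a different purpose, in \cite{JL}, and the use of spectral properties of graphs to obstruct embeddings follows \cite{LLR}.

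\subsection{Rows}

For $\nu\in\N$ and $v,w\in[1,L]$, let $\Row_\nu(v,w)$ be the diagram that has one point of persistence $w$ at each midpoint in $(v/\nu)\mathbb Z\cap[0,\nu]$. It has $\lfloor\nu^2/v\rfloor+1$ points. For $0\le\eta\le1/2$, put
\[
E(\tau)=L^{p+1}(1+\tau)^p\Bigl(\eta^p+\min\Bigl\{1,\frac{1+\tau}{\nu}\Bigr\}\Bigr).
\]
Since $\min\{1,x\}\le\sqrt x$, we have
\begin{equation}\label{eq:E}
\int_0^\infty E(\tau)\,\omega(\tau)\dd\tau\le CL^{p+1}(\eta^p+\nu^{-1/2}).
\end{equation}

\begin{lemma}[\textbf{Two rows are close}]\label{lem:rows}
Let $A=\Row_\nu(v,w)$ and $B=\Row_\nu(v',w')$, with $|w/v-1|\le\eta$ and $|w'/v'-1|\le\eta$. Then $e_{\alpha,\tau}(A,B)\le C\nu^2E(\tau)$ for all $\alpha$ and $\tau$.
\end{lemma}

\begin{proof}
For $1+\tau\ge\nu$ this follows from (F1), so assume that $1+\tau<\nu$. Let $P=A^-\cup B^+$ and $Q=B^-\cup A^+$. For $x\in[\tau L,\nu-\tau L]$ we have $F_{A^-}(x)=\lfloor\nu(x+\alpha\tau w)/v\rfloor+1$, and similarly for the other three sets of endpoints. Therefore, on this interval,
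\[
F_P(x)-\varrho x-c_P\in[0,2],\qquad F_Q(x)-\varrho x-c_Q\in[0,2],
\]
where $\varrho=\nu/v+\nu/v'\ge2\nu/L$ and
\[
c_P=\nu\tau\Bigl(\frac{\alpha w}{v}-\frac{\bar\alpha w'}{v'}\Bigr),\qquad c_Q=\nu\tau\Bigl(\frac{\alpha w'}{v'}-\frac{\bar\alpha w}{v}\Bigr).
\]
Note that $|c_P-c_Q|=\nu\tau|w/v-w'/v'|\le2\nu\tau\eta$. Put $\delta=L(\tau\eta+1/\nu)$, so that $\varrho\delta\ge|c_P-c_Q|+2$. Then, for $x\in J=[\tau L,\nu-\tau L-\delta]$,
\[
F_Q(x+\delta)\ge F_P(x),\qquad F_P(x+\delta)\ge F_Q(x).
\]
It follows that $|P_i-Q_i|\le\delta$ whenever $\min\{P_i,Q_i\}\in J$. These pairs contribute at most $2(\nu^2+1)\delta^p\le C\nu^2L^p(\tau^p\eta^p+1/\nu)$.

Every other pair contains an endpoint of a bar whose midpoint is within $2\tau L+\delta$ of $0$ or of $\nu$. There are at most $CL\nu(1+\tau)$ such endpoints, and by (F1) each of these pairs contributes at most $(\tau L)^p$. Adding the two contributions proves the lemma.
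\end{proof}

\begin{proposition}[\textbf{Approximate realization}]\label{prop:approx}
For distinct $i,j\in\{1,\dots,n\}$, let $v_{ij}=v_{ji}\in[1,L]$ and $y_{ij}=y_{ji}\in[-\eta,\eta]$, and assume that $w_{ij}=v_{ij}(1+y_{ij})^{1/p}$ lies in $[1,L]$. Let $A_i(y)$ be the union, over $k\ne i$, of the rows $\Row_\nu(v_{ik},w_{ik})$ with midpoints shifted by $2k\nu$. Then, for $i\ne j$,
\begin{equation}\label{eq:approx}
\Bigl|\frac{D(A_i(y),A_j(y))^p}{2\Gamma\nu^2v_{ij}^{p-1}}-1-y_{ij}\Bigr|\le CnL^{p+1}(\eta^p+\nu^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
We claim that, for all $\alpha$ and $\tau$,
\[
\bigl|\nu^{-2}e_{\alpha,\tau}(A_i(y),A_j(y))-2\tau^pv_{ij}^{p-1}(1+y_{ij})\bigr|\le CnE(\tau).
\]
If $\tau\ge\nu/(2L)$, then both terms are at most $Cn(\tau L)^p\le CnE(\tau)$ by (F1). If $\tau<\nu/(2L)$, then (F3) splits the cost into a sum over the sites $k$. At each of the sites $i$ and $j$, one diagram is empty and the other is $\Row_\nu(v_{ij},w_{ij})$. By (F2), the cost there is within $(\tau L)^p$ of
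\[
\nu^2\tau^pw_{ij}^p/v_{ij}=\nu^2\tau^pv_{ij}^{p-1}(1+y_{ij}).
\]
At every other site Lemma~\ref{lem:rows} applies, because $|(1+y)^{1/p}-1|\le|y|$. This proves the claim. We conclude by Lemma~\ref{lem:bars}, \eqref{eq:E} and $v_{ij}\ge1$.
\end{proof}

\subsection{An inequality for the Paley matrix}

Fix $\alpha$ and $0<\varepsilon<1/(L+1)$, and put
\[
\gamma=\frac{1-\varepsilon}{L}-\varepsilon\in(0,1).
\]
Let $\Xi$ be the set of windows with $t-s<L\tau$. If $A\in\DL$ and $\xi\in U_A$, then some bar has its left endpoint at most $s$ and its right endpoint beyond $t$. Hence $U_A\subseteq\Xi$.

\begin{lemma}[\textbf{Shrinking a window}]\label{lem:shrink}
There are injective maps $\phi^\pm,\psi^\pm$ from $\Xi$ to the windows that preserve $k$ and have the following properties for all $A\in\DL$ and $\xi\in\Xi$.
\begin{enumerate}
\item $\ell_A(\xi)\le\ell_A(\phi^\pm\xi)\le u_A(\phi^\pm\xi)\le u_A(\xi)$.
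\item $\ell_A(\xi)\le\ell_A(\psi^+\xi)\le u_A(\psi^+\xi)\le\ell_A(\phi^+\xi)$.
\item $u_A(\phi^-\xi)\le\ell_A(\psi^-\xi)\le u_A(\psi^-\xi)\le u_A(\xi)$.
\item $\mu(\phi^\pm G)=\gamma^{p-1}\mu(G)$ and $\mu(\psi^\pm G)\ge c\,\varepsilon^{p-1}\mu(G)$ for measurable $G\subseteq\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Left endpoints move to the left with speeds in $[\alpha,\alpha L]$, and right endpoints move to the right with speeds in $[\bar\alpha,\bar\alpha L]$. Thus, for $h\ge0$,
\begin{equation}\label{eq:mono}
\beta_A(\tau,x+\alpha h,y-\bar\alpha h)\le\beta_A(\tau+h,x,y)\le\beta_A(\tau,x+\alpha Lh,y-\bar\alpha Lh).
\end{equation}
For $\xi=(\tau,s,t,k)\in\Xi$, let $r=t-s$ and $h=(1-\varepsilon)r/L<\tau$. Set
\[
s_+=s+\alpha Lh,\quad t_+=t-\bar\alpha Lh,\qquad s_-=s+\bar\alpha Lh,\quad t_-=t-\alpha Lh,
\]
and define
\begin{align*}
\psi^+\xi&=(\tau-h,s_+,t_+,k), & \phi^+\xi&=(\tau,\ t_+-\alpha h,\ s_++\bar\alpha h,\ k),\\
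\psi^-\xi&=(\tau+h,s_-,t_-,k), & \phi^-\xi&=(\tau,\ t_--\bar\alpha h,\ s_-+\alpha h,\ k).
\end{align*}
The intervals of $\psi^\pm\xi$ have length $\varepsilon r$, and those of $\phi^\pm\xi$ have length $h-\varepsilon r=\gamma r$. Since $s_\pm<t_\pm$ and $L\ge1$, the latter lie in $[s,t]$, which gives~(1). In (2) and (3), the middle inequalities are instances of $\ell_A\le u_A$. The outer inequalities of (2) are \eqref{eq:mono} between the times $\tau-h$ and $\tau$, and those of (3) are \eqref{eq:mono} between $\tau$ and $\tau+h$.

In the coordinates $(\tau,s,r)$, each map adds multiples of $r$ to $\tau$ and $s$, and multiplies $r$ by $\gamma$ or $\varepsilon$. It is therefore injective, and it multiplies the measure $r^{p-2}\dd\tau\dd s\dd r$ by $\gamma^{p-1}$ or $\varepsilon^{p-1}$. Finally, $\phi^\pm$ preserves $\tau$, and $\omega(\tau\pm h)\ge\omega(2\tau)\ge c\,\omega(\tau)$. This gives~(4).
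\end{proof}

\begin{proposition}[\textbf{Paley inequality}]\label{prop:paley}
Let $n\equiv1\pmod4$ be prime, let $A_1,\dots,A_n\in\DL$, and write $D_{ij}=D(A_i,A_j)$. Then
\[
\sum_{S_{ij}=1}D_{ij}^p\le\gamma^{1-p}\sum_{S_{ij}=-1}D_{ij}^p+\frac{C\varepsilon^{1-p}}{\sqrt n}\sum_{i,j}D_{ij}^p .
\]
\end{proposition}

\begin{proof}
Fix $\alpha\in\mathsf A$. For a window $\xi$, consider the disjoint sets
\[
X(\xi)=\{i:\xi\in V_{A_i}\},\qquad Y(\xi)=\{i:\xi\in U_{A_i}\}.
\]
For sets of indices $X,Y$, let $N_\pm(X,Y)$ be the number of $(i,j)\in X\times Y$ with $S_{ij}=\pm1$, and put $N_\pm(\xi)=N_\pm(X(\xi),Y(\xi))$. These functions vanish outside $\Xi$. By Lemmas~\ref{lem:bars} and~\ref{lem:window}, it suffices to prove that
\begin{equation}\label{eq:goal}
\int N_+\dd\mu\le\gamma^{1-p}\int N_-\dd\mu+\frac{C\varepsilon^{1-p}}{\sqrt n}\int|X||Y|\dd\mu .
\end{equation}

\textbf{$\blacktriangleright$ Step 1.} The error term.
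For $\xi\in\Xi$, let $Z^+$ be the complement of $Y(\phi^+\xi)$, and let $Z^-$ be the complement of $X(\phi^-\xi)$. We abbreviate $X=X(\xi)$ and $Y=Y(\xi)$. By Lemma~\ref{lem:shrink}(2)--(3),
\[
Y\subseteq Y(\psi^+\xi),\quad Z^+\subseteq X(\psi^+\xi),\qquad X\subseteq X(\psi^-\xi),\quad Z^-\subseteq Y(\psi^-\xi).
\]
Hence, by Lemma~\ref{lem:shrink}(4), the function $H=|Y||Z^+|+|X||Z^-|$ satisfies
\begin{equation}\label{eq:H}
\int_\Xi H\dd\mu\le C\varepsilon^{1-p}\int|X||Y|\dd\mu .
\end{equation}

\textbf{$\blacktriangleright$ Step 2.} A pointwise inequality.
We assign to each $\xi\in\Xi$ a window $\xi'$ such that
\begin{equation}\label{eq:pointwise}
N_+(\xi)\le N_-(\xi')+8H(\xi)/\sqrt n .
\end{equation}

\emph{Case 1: $|Z^+|\le n/4$.} Take $\xi'=\phi^+\xi$ and $Y'=Y(\xi')$. Lemma~\ref{lem:shrink}(1) gives $Y\subseteq Y'$ and $X\subseteq X(\xi')\subseteq Z^+$. In particular, $N_-(X,Y')\le N_-(\xi')$. Every row of $S$ has $(n-1)/2$ negative entries, of which at least $(n-1)/2-n/4\ge n/8$ lie in the columns $Y'$. So if $|Y|\le n/8$, then $N_+(\xi)\le|X|n/8\le N_-(X,Y')$. If instead $|Y|>n/8$, then \eqref{eq:paley} gives
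\[
N_+(\xi)-N_-(X,Y')\le\one_X^\top S\one_{Y'}=-\one_X^\top S\one_{Z^+}\le\sqrt n\,|Z^+|\le8|Y||Z^+|/\sqrt n .
\]

\emph{Case 2: $|Z^-|\le n/4<|Z^+|$.} Take $\xi'=\phi^-\xi$, and repeat the argument with $X$ and $Y$ exchanged.

\emph{Case 3: $|Z^+|>n/4$ and $|Z^-|>n/4$.} Take $\xi'=\xi$. Then
\[
N_+(\xi)-N_-(\xi)=\one_X^\top S\one_Y\le\sqrt n\,(|X|+|Y|)\le4H/\sqrt n .
\]

\textbf{$\blacktriangleright$ Step 3.} Integration.
In Case~1 we have $|Y(\xi')|\ge3n/4$, and in Case~2 we have $|X(\xi')|\ge3n/4$. In Case~3 both sets have fewer than $3n/4$ elements, since $Y\subseteq Y(\phi^+\xi)$ and $X\subseteq X(\phi^-\xi)$. The three cases therefore have disjoint images under $\xi\mapsto\xi'$. By Lemma~\ref{lem:shrink}(4) and $\gamma<1$, we obtain $\int_\Xi N_-(\xi')\dd\mu(\xi)\le\gamma^{1-p}\int N_-\dd\mu$. Integrating \eqref{eq:pointwise} and using \eqref{eq:H} now gives \eqref{eq:goal}.
\end{proof}

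\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proofmain}

\begin{proof}
\emph{Item (1).} Rescale $M$ so that $v_{ij}=M_{ij}^q$ lies in the open interval $(1,L)$ for all $i\ne j$. Then $v_{ij}^{p-1}=M_{ij}^p$. Take $\eta>0$ so small that the numbers $w_{ij}$ of Proposition~\ref{prop:approx} lie in $[1,L]$ for every $y$ in the cube $[-\eta,\eta]^{\binom n2}$. Since $p>1$, we can decrease $\eta$, and then take $\nu$ large, so that the right-hand side of \eqref{eq:approx} is at most $\eta/2$.

The cardinality of $A_i(y)$ does not depend on $y$. Hence the map $F$ with components
\[
F_{ij}(y)=\frac{D(A_i(y),A_j(y))^p}{2\Gamma\nu^2M_{ij}^p}-1\qquad(i<j)
\]
is continuous on the cube, and $|F_{ij}(y)-y_{ij}|\le\eta/2$. By the Poincar\'e--Miranda theorem, $F$ has a zero. At this zero, the diagrams $A_i(y)\in\DL$ realize $(2\Gamma\nu^2)^{1/p}M$.

\emph{Item (2).} If a positive multiple of $M^{n,R}$ is realized in $\DL$, then Proposition~\ref{prop:paley} gives
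\[
R^p\le\gamma^{1-p}+C\varepsilon^{1-p}n^{-1/2}(R^p+1).
\]
As $\varepsilon\to0$, we have $\gamma^{1-p}\to L^{p-1}<R^p$. Fix $\varepsilon$ with $\gamma^{1-p}<R^p$. The inequality then fails for all large $n$.
\end{proof}

\section{Approximation by metrics and by CND functions}\label{sec:landscape}

Theorem~\ref{thm:main} shows that the values of $D$ on $\DL$ are arbitrary within a factor $L^{1-1/p}$. We now show that, up to a factor of the same order, $D$ is an $\mathrm L_p$ distance. The feature map is a persistence landscape \cite{Bubenik} with a heavy-tailed profile in place of the tent function. Landscapes with other profiles were considered in \cite{Berry}; what is new here is their relation to $\SW_p$ and $\RW_p$.

For a point $x=(m,w)$ with $w\ge1$, and for $\alpha\in\mathsf A$ and $z\in\R$, put
\[
a_x=\tfrac12+\alpha(w-1),\qquad b_x=\tfrac12+\bar\alpha(w-1),\qquad
\tau_x=\max\Bigl\{\frac{m-z}{a_x},\frac{z-m}{b_x}\Bigr\}.
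\]
For $\RW_p$, this is simply $\tau_x=2|z-m|/w$. Let $\tau_A=\tau_A(\alpha,k,z)$ be the $k$-th smallest of the numbers $\tau_x$ with $x\in A$, and let $\tau_A=\infty$ if $k>|A|$. Define
\[
\Phi_A(\alpha,k,z)=(1+\tau_A)^{-2/p}.
\]
Since $\int_\R(1+\tau_x)^{-2}\dd z=w$, the function $\Phi_A$ belongs to $\mathrm L_p(\mathsf A\times\N\times\R)$.

\begin{theorem}[\textbf{Optimal distortion}]\label{thm:landscape}
Let $1<p<\infty$, let $D$ be $\SW_p$ or $\RW_p$, and let $L>1$.
\begin{enumerate}
\item For all $A,B\in\DL$, of any cardinalities,
\[
c\,\|\Phi_A-\Phi_B\|_p\le D(A,B)\le CL^{1-1/p}\,\|\Phi_A-\Phi_B\|_p .
\]
\item If $f$ is a metric or a CND function on $\DL$, and $f\le D\le Kf$, then $K\ge L^{1-1/p}$.
\end{enumerate}
\end{theorem}

We use Schoenberg's results \cite{Schoenberg} that a symmetric function vanishing on the diagonal is CND exactly when it is a squared Hilbert distance, and that the $\mathrm L_p$ distance is CND for $1\le p\le2$. Thus, for $p\le2$, item~(1) provides a positive definite substitute $\exp(-\|\Phi_A-\Phi_B\|_p/(2\sigma^2))$ for the exponential kernel of $D$. By item~(2), its distortion has the optimal order.

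\begin{proof}
\emph{Item (1).} Fix $\alpha$, and translate all bars and windows at time $\tau$ by $(\alpha-\frac12)\tau$. This preserves $\mu$. The bar of $x$ becomes $[m-a_x\tau,m+b_x\tau]$, where $a_x,b_x\in[\frac12,L]$, and it first contains $z$ at time $\tau_x$.

Write the interval of a window as $[z-\varrho,z+\varrho]$. The bar of $x$ covers this interval if $\tau>\tau_x+2\varrho$, and only if $\tau\ge\tau_x+\varrho/L$. It meets the interval if $\tau>\tau_x-\varrho/L$, and only if $\tau\ge\tau_x-2\varrho$. Moreover, no bar fits inside the interval when $\tau>2\varrho$. Therefore
\begin{align*}
\tau>\tau_A+2\varrho\ &\Longrightarrow\ \xi\in U_A\ \Longrightarrow\ \tau\ge\tau_A+\varrho/L,\\
\tau<\tau_B-2\varrho\ &\Longrightarrow\ \xi\in V_B\ \Longrightarrow\ \tau\le\tau_B-\varrho/L .
\end{align*}
Fix $(k,z,\tau)$ and put $d=\min\{\tau-\tau_A,\tau_B-\tau\}$. The set of $\varrho$ for which $\xi\in U_A\cap V_B$ is empty if $d\le0$. Otherwise it contains $(0,d/2)$ and is contained in $(0,Ld]$. Integrating $\varrho^{p-2}$, we find that $\mu(U_A\cap V_B)$ lies between $c$ and $CL^{p-1}$ times
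\[
\sum_k\int_{\{\tau_A<\tau_B\}}J(\tau_A,\tau_B)\dd z,
\qquad J(a,b)=\int_a^b\min\{\tau-a,b-\tau\}^{p-1}\omega(\tau)\dd\tau .
\]
By Lemmas~\ref{lem:bars} and~\ref{lem:window}, it remains to check that
\[
J(a,b)\asymp\bigl((1+a)^{-2/p}-(1+b)^{-2/p}\bigr)^p\qquad(0\le a<b\le\infty).
\]
If $b\le1+2a$, both sides are comparable to $(b-a)^p(1+a)^{-p-2}$. If $b>1+2a$, the right-hand side is comparable to $(1+a)^{-2}$, and so is the left-hand side, because $J(a,1+2a)\le J(a,b)\le C\int_a^\infty(1+\tau)^{-3}\dd\tau$.

\emph{Item (2).} Suppose first that $f$ is a metric, and let $A=\Row_\nu(L,L)$ and $B=\Row_\nu(1,1)$. Then $D(A,\emptyset)\le K\bigl(D(A,B)+D(B,\emptyset)\bigr)$. By (F2), Lemma~\ref{lem:rows} with $\eta=0$, and \eqref{eq:E}, the $p$-th powers of these three distances, divided by $\Gamma\nu^2$, tend to $L^{p-1}$, $0$ and $1$ as $\nu\to\infty$. Hence $K\ge L^{1/q}$.

Now suppose that $f$ is CND, and let $1<R<L^{1/q}$. By Theorem~\ref{thm:main}(1), some $A_1,\dots,A_n\in\DL$ realize a multiple of $M^{n,R}$. Write $f(A_i,A_j)=\|x_i-x_j\|^2$ with $\sum_ix_i=0$. By \eqref{eq:paley},
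\[
\sum_{i,j}S_{ij}f(A_i,A_j)=-2\sum_{i,j}S_{ij}\langle x_i,x_j\rangle\le2\sqrt n\sum_i\|x_i\|^2=\frac1{\sqrt n}\sum_{i,j}f(A_i,A_j).
\]
Thus $R/K-1\le(R+1)/\sqrt n$. Let $n\to\infty$, and then let $R\to L^{1/q}$.
\end{proof}

\section{Diagrams of bounded cardinality}\label{sec:card}

We now leave the persistences free and bound the number of points, as in \cite[Section~5]{UP}. Let $N_p(n,R)$ be the least $N$ such that every $n\times n$ dissimilarity matrix of spread at most $R$ is realized in $\mathcal D_{\le N}$.

\begin{theorem}[\textbf{Number of points needed}]\label{thm:card}
Let $1<p<\infty$, let $D$ be $\SW_p$ or $\RW_p$, and let $n\ge3$ and $R>1$. Then
\[
c\,\Bigl(n+R^{q}\Bigl(\frac n{\log n}\Bigr)^{\min\{1,\,q-1\}}\Bigr)\le N_p(n,R)\le CnR^{q}.
\]
In particular, for $p\le2$, the two bounds differ by a factor $O(\log n)$.
\end{theorem}

\paragraph{Strategy of the proof.}
The upper bound develops the observation in \cite[Section~4.2]{UP} that a point of negligible persistence can change the distance to a fixed diagram. With $r$ such points, this distance can be divided by about $r^{1/q}$. The lower bound rests on the next proposition, whose proof shows that a random fraction of order $R^{-q}$ of the points, together with a little additional information, already distinguishes the distance $1$ from the distance $R$.

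\begin{proposition}[\textbf{Counting bound}]\label{prop:count}
There is $R_0=R_0(p)$ such that, for $n\ge3$ and $R\ge R_0$, the number $N=N_p(n,R)$ satisfies
\[
\max\bigl\{1,\ N/R^q,\ (N/R^q)^{p-1}\bigr\}\ge c\,n/\log n .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
\textbf{$\blacktriangleright$ Step 1.} Upper bound.
Let $Z$ consist of one point with $m=0$ and $w=1$. For $r\in\N$, let $G$ consist of the $2r$ diagonal points with midpoints $\pm x_j$, where $x_j=(r/j)^p-1$ and $1\le j\le r$. Then $e_{\alpha,\tau}(Z,G)$ is the sum of the $p$-th powers of the lengths of the pieces into which $G$ cuts the bar $[-\alpha\tau,\bar\alpha\tau]$.

The gaps $\pm(x_{j+1},x_j)$ have length at most $pr^pj^{-p-1}$, and they meet the bar only if $\tau>x_{j+1}$. Since $\int_{x_{j+1}}^\infty\omega\le C(j/r)^{p(p+1)}$, each of them contributes at most $Cr^{-p}$ to $D(Z,G)^p$. The two unbounded gaps contribute at most $C\int_{x_1}^\infty\tau^p\omega\le Cr^{-p}$.

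Let $G+y$ denote $G$ with its midpoints shifted by $y$, and put $g(y)=D(Z,G+y)^p$. We have shown that $g(0)\le Cr^{1-p}$, and (F2) and (F3) give $g(y)\to\Gamma$ as $y\to\infty$. Given $M$ of spread at most $R$, rescale it so that $\max M_{ij}^p=\Gamma$. We can then choose $r\le CR^q$ and $y_0>0$ such that
\[
2g(0)<M_{ij}^p<2g(y_0)\qquad(i\ne j).
\]
Take parameters $y_{ij}=y_{ji}\in[0,y_0]$ and $n$ sites along the diagonal. Let $A_i$ have a copy of $Z$ at site $i$ and a copy of $G+y_{ik}$ at each site $k\ne i$. Two sets of diagonal points are at distance zero, so (F3) shows that $D(A_i,A_j)^p\to2g(y_{ij})$, uniformly in $y$, as the sites move apart.

For distant sites, $D(A_i,A_j)^p-M_{ij}^p$ is therefore negative on the face $y_{ij}=0$ and positive on the face $y_{ij}=y_0$. This remains true when the diagonal points are given a sufficiently small positive persistence. The Poincar\'e--Miranda theorem then yields a realization of $M$ with $1+2r(n-1)$ points per diagram.

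\textbf{$\blacktriangleright$ Step 2.} Lower bound.
Let $N=N_p(n,R)$. For each choice of the $n$ cardinalities, the distance matrix is a Lipschitz function of at most $2Nn$ coordinates. The matrices of spread at most $R$ have positive measure in $\R^{\binom n2}$. Hence $2Nn\ge\binom n2$, that is, $N\ge(n-1)/4$.

Next, put $g_A^\theta=F_{\pi_\theta A}-F_{\pi_\theta TA}$. The distribution functions of the two multisets in Definition~\ref{def:D} differ by $g_A^\theta-g_B^\theta$, so their $\W_1$ distance is $\|g_A^\theta-g_B^\theta\|_1$. The function
\[
f(A,B)=\Bigl(\frac1\pi\int_{-\pi/2}^{\pi/2}\|g_A^\theta-g_B^\theta\|_1^p\dd\theta\Bigr)^{1/p}
\]
satisfies the triangle inequality, and H\"older's inequality gives $D\le f\le(2N)^{1/q}D$ on $\mathcal D_{\le N}$. Three diagrams at distances $1,1,R$ thus force $R\le2(2N)^{1/q}$, that is, $N\ge cR^q$.

The first bound proves the theorem when $R<R_0$, and the second proves it when $n$ is below any constant depending on $p$. The remaining cases follow from Proposition~\ref{prop:count}, since $1/(p-1)=q-1$.
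\end{proof}

\section{Consequences in learning}\label{sec:learning}

The diagrams of the previous sections were built from scratch. The same constructions can be concealed in a given data set. Recall that $d_1$ is the $1$-Wasserstein distance between diagrams, and that adding points of total persistence $\varepsilon$ moves a diagram by at most $\varepsilon$ in $d_1$.

\begin{theorem}[\textbf{Arbitrary distances from small noise}]\label{thm:noise}
Let $1<p<\infty$ and let $D$ be $\SW_p$ or $\RW_p$. Let $B_1,\dots,B_n$ be any diagrams, let $M$ be any $n\times n$ dissimilarity matrix, and let $\varepsilon>0$. Then one can add to each $B_i$ finitely many points, of total persistence less than $\varepsilon$, so that the resulting diagrams realize a positive multiple of $M$.
\end{theorem}

The scalar factor disappears when the bandwidth is a multiple of the median distance, as in the protocol of \cite[Section~7.3]{UP}. The proof uses the fact that noise can erase the original distances.

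\begin{lemma}[\textbf{Erasure}]\label{lem:erase}
For any diagrams $B_1,\dots,B_n$ and any $\delta>0$, there is a diagram $G$ of total persistence less than $\delta$ such that $D(B_i,B_j\cup G)<\delta$ and $D(B_i\cup G,B_j\cup G)<\delta$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $G_r$ consist of the diagonal points with midpoints in $r^{-1}\mathbb Z\cap[-r,r]$. Adding $G_r$ to a diagram $B$ lowers $\ell_B(\xi)$ and raises $u_B(\xi)$ by the number of these midpoints in $(s,t]$. Thus $U_{B\cup G_r}\subseteq U_B$ and $V_{B\cup G_r}\subseteq V_B$, and every fixed window lies in neither set when $r$ is large. By Lemma~\ref{lem:window} and dominated convergence, all the distances in the statement tend to $0$ with $G=G_r$. Fix a large $r$, and give the points of $G_r$ a sufficiently small positive persistence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Choose $L$ such that the spread of $M$ is less than $L^{1/q}$. Normalize $M$ and choose $\eta$, $\nu$ and $A_i(y)$ as in Subsection~\ref{subsec:proofmain}. Take $\lambda>0$ so small that all dilates $\lambda A_i(y)$ have total persistence less than $\varepsilon/2$, and put $\Lambda=2\Gamma\nu^2\lambda^p$. Lemma~\ref{lem:erase} provides $G$, of total persistence less than $\varepsilon/2$, with $D(B_i\cup G,B_j\cup G)^p\le\eta\Lambda/4$.

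Let $B_i'(y)$ be the union of $B_i\cup G$ and a copy of $\lambda A_i(y)$ shifted by a large amount, the same for all $i$ and $y$. By (F3) and $M_{ij}\ge1$, for a sufficiently large shift we have
\[
\Bigl|\frac{D(B_i'(y),B_j'(y))^p}{\Lambda M_{ij}^p}-1-y_{ij}\Bigr|\le\eta
\]
on the whole cube. By the Poincar\'e--Miranda theorem, the diagrams $B_i'(y)$ realize $\Lambda^{1/p}M$ for some $y$.
\end{proof}

Let $k=\exp(-D/(2\sigma^2))$. Given training diagrams $A_1,\dots,A_n$ with labels $\epsilon_i=\pm1$, an SVM maximizes
\begin{equation}\label{eq:svm}
\sum_ia_i-\frac12\sum_{i,j}a_ia_j\epsilon_i\epsilon_j\,k(A_i,A_j)
\qquad\text{subject to}\quad 0\le a_i\le C_{\mathrm{reg}},\quad\sum_i\epsilon_ia_i=0 .
\end{equation}
Its decision function is $h=\sum_i\epsilon_ia_i\,k(A_i,\cdot)+b$ for some $b\in\R$.

\begin{corollary}[\textbf{Kernels, training and stability}]\label{cor:learning}
Fix $1<p<\infty$, and let $D$ be $\SW_p$ or $\RW_p$.
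\begin{enumerate}
\item If $f:[0,\infty)\to\R$ is not constant on $(0,\infty)$, then for every $L>1$ there is a finite family of persistence ratio at most $L$ on which the matrix of $f\circ D$ has a negative eigenvalue.
\item For $C_{\mathrm{reg}}=2$, it is NP-hard to compute the maximum in \eqref{eq:svm} to within $n^{-3}$, given the labels, the number $2\sigma^2$ and the coordinates of the diagrams as rational numbers.
\item A decision function $h$ is discontinuous for $d_1$ at every diagram $B$ with $h(B)\ne b$.
\end{enumerate}
\end{corollary}

Since $d_p\le d_1$, item~(3) shows that no nonconstant classifier is Lipschitz for any of the distances $d_p$. The Lipschitz property of the order-$2$ classifiers is listed as unknown in \cite[Section~7.3]{UP}.

\begin{proof}
(1) The function $f$ is not locally constant on $(0,\infty)$, so there are $0<s<t<L^{1/q}s$ with $f(s)\ne f(t)$. Realize $sM^{n,t/s}$ by Theorem~\ref{thm:main}(1). On $\one^\perp$, the matrix of $f\circ D$ has the eigenvalues
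\[
f(0)-\tfrac12\bigl(f(s)+f(t)\bigr)\pm\tfrac12\bigl(f(t)-f(s)\bigr)\sqrt n .
\]
One of them is negative for large $n$.

(2) Take a graph on $\{1,\dots,n-1\}$ with adjacency matrix $\mathsf G$ and independence number $\iota$. Give its vertices the label $1$, and add an isolated vertex $n$ with label $-1$. Suppose first that the Gram matrix is $1$ on the diagonal and on the edges, and $0$ elsewhere. A feasible vector has $a_n=s\in[0,2]$ and $(a_1,\dots,a_{n-1})=sx$, with $x$ in the standard simplex. The objective is then $2s-\frac12s^2\bigl(1+x^\top(I+\mathsf G)x\bigr)$. By the Motzkin--Straus theorem \cite{MS}, the minimum of $x^\top(I+\mathsf G)x$ on the simplex is $1/\iota$. The maximum in \eqref{eq:svm} is thus $2\iota/(\iota+1)$, and these values are at least $2/n^2$ apart. An entrywise error $\delta$ in the Gram matrix changes the maximum by at most $8\delta$.

Now apply Proposition~\ref{prop:approx} with $\eta=0$ and $L=n^{\lceil8q\rceil}$, taking $v_{ij}=1$ on the edges and $v_{ij}=L$ elsewhere. Let $\nu=n^{\kappa}$, where the integer $\kappa=\kappa(p)$ is so large that the error in \eqref{eq:approx} is at most $1/2$. These diagrams can be written down in polynomial time. Their distances are at most $C\nu^{2/p}$ on the edges and at least $cn^8\nu^{2/p}$ on the other pairs. With $2\sigma^2=n^{4+\lceil2\kappa/p\rceil}$, the Gram matrix is within $O(n^{-4})$ of the one above. For large $n$, an approximation to within $n^{-3}$ therefore determines $\iota$, which is NP-hard to compute.

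(3) By Lemma~\ref{lem:erase}, there are diagrams $B\cup G$ that tend to $B$ in $d_1$ and satisfy $D(A_i,B\cup G)\to0$ for every $i$. Along them, $h(B\cup G)\to\sum_i\epsilon_ia_i+b=b$.
\end{proof}

\section{Concluding remarks}

For $p>1$, the departure of $\SW_p$ and $\RW_p$ from a metric is measured by the single number $L^{1-1/p}$. Below this spread every matrix occurs, above it some do not, and within a constant multiple of it the distances are $\mathrm L_p$ distances. The number tends to $1$ as $p\to1$, in agreement with the metric and CND properties of the order $1$ distances \cite{CCO,UP}. Discarding the points of low persistence thus restores these properties approximately for $p\le2$, independently of the number of points, but for no $L>1$ does it restore them exactly.

We leave three questions open. First, Theorem~\ref{thm:main} does not decide the case of spread exactly $L^{1-1/p}$. Second, the bounds of Theorem~\ref{thm:card} differ by a logarithm for $p\le2$, and they can differ by a power of $n$ for $p>2$. Third, our rows are much longer than the persistence of their points, and we do not know the threshold for diagrams confined to a fixed compact subset of the open half-plane.

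\appendix
\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

We first describe $D^p$ through strips in which two diagrams differ and have few points. We then sample strips and points, and count the outcomes by means of sign patterns, a method due to Alon, Frankl, and R\"odl \cite{AFR}.

\paragraph{Notation.}
Let $\widehat A=A\cup TA$ and $g_A^\theta=F_{\pi_\theta A}-F_{\pi_\theta TA}$. A \emph{test} is a triple $\zeta=(\theta,I,\kappa)$, where $|\theta|<\pi/2$, $I$ is a half-open dyadic interval, and $\kappa\in\N$. The measure $\mm$ on the tests is $|I|^p\dd\theta/\pi$ times the counting measure in $(I,\kappa)$. Put
\[
\rho_A(\zeta)=\frac1\kappa\,\#\{x\in\widehat A:\pi_\theta x\in I\},\qquad
a_A(\zeta)=\frac1{\kappa|I|}\int_Ig_A^\theta .
\]

\begin{lemma}[\textbf{Sparse tests carry the distance}]\label{lem:tests}
There are $c_0,\Lambda_0>0$, depending only on $p$, such that the following hold for all diagrams $A,B$.
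\begin{enumerate}
\item $\mm\{|a_A-a_B|\ge1,\ \rho_A+\rho_B\le\Lambda_0\}\ge c_0D(A,B)^p$.
\item $\mm\{|a_A-a_B|\ge\frac14,\ \rho_A+\rho_B\le\Lambda\}\le C\Lambda^{p-1}D(A,B)^p$ for every $\Lambda\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to argue for a fixed $\theta$. Let $P,Q$ be the two multisets in Definition~\ref{def:D}. Call the closed intervals $J$ between $P_i$ and $Q_i$ \emph{segments}, and put $W=\sum_J|J|^p$. Almost everywhere, $g_A^\theta-g_B^\theta=F_P-F_Q=\sum_J\pm\one_J$. Because the matching is increasing, segments that overlap in positive length have the same sign, and no segment lies in the interior of another. Let $r(I)$ be the number of points of $P\cup Q$ in $I$, and let $\bar a(I)$ be the absolute value of the mean of $F_P-F_Q$ on $I$. Then
\[
\rho_A+\rho_B=r(I)/\kappa,\qquad |a_A-a_B|=\bar a(I)/\kappa .
\]

(1) Let $3I$ be the closed interval concentric with $I$ and three times as long, and let $k(I)$ be the number of segments whose interior contains $3I$. Then $\bar a(I)\ge k(I)$. A segment $J$ of positive length is counted by the dyadic interval that contains its midpoint and satisfies $|J|/10<|I|\le|J|/5$. Hence $\sum_I|I|^pk(I)\ge10^{-p}W$.

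If $k(I)\ge1$, then every segment with an endpoint in $I$ has length at least $|I|$, since otherwise it would lie in $3I$. Summing a geometric series for each endpoint gives $\sum_{k(I)\ge1}|I|^pr(I)\le4W$. For each such $I$, at least $k(I)-r(I)/\Lambda_0$ values of $\kappa$ satisfy both conditions in~(1). The choice $\Lambda_0=8\cdot10^p$ proves~(1).

(2) Suppose that some $\kappa$ satisfies the conditions in (2) for $I$. Then $r(I)\le4\Lambda\bar a(I)$, and at most $4\bar a(I)$ values of $\kappa$ do so. A segment shorter than $|I|/(8\Lambda)$ that overlaps $I$ has an endpoint in $I$, so these segments have total length at most $\bar a(I)|I|/2$. Therefore
\[
\bar a(I)|I|\le2\sum_{|J|\ge|I|/(8\Lambda)}|J\cap I| .
\]
Summing over these intervals $I$, we obtain
\[
\sum_I4\bar a(I)|I|^p\le8\sum_J|J|\sum_{j\in\mathbb Z:\ 2^j\le8\Lambda|J|}2^{j(p-1)}\le C\Lambda^{p-1}W.\qedhere
\]
\end{proof}

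\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $K$ be the maximum in the statement. We may assume that $K\le n$. Put $n_2=\binom{n-1}2$. For every graph on $\{1,\dots,n-1\}$ there are diagrams $A_1,\dots,A_n\in\mathcal D_{\le N}$ whose distances are $R$ on the edges and $1$ on all other pairs, including the pairs $\{i,n\}$. Fix a graph and such diagrams, and write $a_i,\rho_i$ for $a_{A_i},\rho_{A_i}$.

\textbf{$\blacktriangleright$ Step 1.} Sampling.
For $i<n$, put $z_i=\lfloor2(a_i-a_n)+\frac12\rfloor$ and $E_i=\{\zeta:z_i(\zeta)\ne0\}$. Then
\[
|a_i-a_j|\ge1\ \Longrightarrow\ |z_i-z_j|\ge2\ \Longrightarrow\ |a_i-a_j|\ge\tfrac12 .
\]
On $E_i$ we have $|a_i-a_n|\ge\frac14$ and $\rho_i+\rho_n\le4N$. Hence $\mm(E_i)\le CN^{p-1}$ by Lemma~\ref{lem:tests}(2).

Let $C_1,C_2$ be constants to be chosen, and let $\Pi$ be a Poisson process on $\bigcup_iE_i$ with intensity $C_1R^{-p}\mm$. Independently, form $Y_i\subseteq\widehat A_i$ by keeping each point independently with probability $\varpi=C_2R^{-q}$. Say that $i$ is \emph{sparse} at $\zeta=(\theta,I,\kappa)$ if fewer than $\kappa$ points of $Y_i$ project into $I$. The \emph{decoded graph} has the edge $\{i,j\}$ if there is a test in $\Pi$ at which $|z_i-z_j|\ge2$ and both $i$ and $j$ are sparse.

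\textbf{$\blacktriangleright$ Step 2.} Each pair is usually decoded correctly.
Suppose that $D(A_i,A_j)=R$. The set in Lemma~\ref{lem:tests}(1) lies in $E_i\cup E_j$ and has measure at least $c_0R^p$. At each of its tests, Markov's inequality shows that $i$ or $j$ fails to be sparse with probability at most $\varpi\Lambda_0$. Thus, with probability at least $1-2\varpi\Lambda_0$, both are sparse on at least half of this set. The edge is missed with probability at most $2\varpi\Lambda_0+e^{-C_1c_0/2}$.

Suppose that $D(A_i,A_j)=1$, and put $\rho=\rho_i+\rho_j$. If $i$ and $j$ are both sparse at $\zeta$, then a binomial variable of mean $\varpi\kappa\rho$ is less than $2\kappa$. This has probability at most $2e^{-\varpi\rho/8}$, by the Chernoff bound when $\varpi\rho\ge4$ and trivially otherwise. We apply Lemma~\ref{lem:tests}(2) with $\Lambda=l/\varpi$ for $l=1,2,\dots$ and find that a false edge has probability at most
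\[
C_1R^{-p}\sum_{l\ge1}2e^{-(l-1)/8}\,C(l/\varpi)^{p-1}\le CC_1C_2^{1-p}.
\]
Choose $C_1$, then $C_2$, and then $R_0$ so large that $\varpi\le1$ and both error probabilities are at most $1/12$.

The expectation of $\sum_i(|Y_i|+|\Pi\cap E_i|)$ is at most $CnK$. By Markov's inequality, there is an outcome in which at most $n_2/4$ pairs are decoded wrongly and this sum is at most an integer $H$ with $n\le H\le CnK$. We can take the same $H$ for all graphs.

\textbf{$\blacktriangleright$ Step 3.} There are few decoded graphs.
Number the at most $H$ sampled tests and the at most $H$ sampled points. For each test, shrink to $2$ every larger gap between consecutive values of $\{0,z_1,\dots,z_{n-1}\}$, keeping $0$ fixed. This preserves the zeros and the relations $|z_i-z_j|\ge2$, and the new values lie in $[-2n,2n]$. The decoded graph is determined by the following data.
\begin{itemize}
\item The positions and the new values of the at most $H$ nonzero numbers $z_i(\zeta)$ with $\zeta\in\Pi$.
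\item The number $\min\{\kappa,H+1\}$ for each sampled test, and the index $i$ of each sampled point.
\item The incidences between the sampled points and the strips $\pi_\theta^{-1}(I)$ of the sampled tests.
\end{itemize}
The first two items take at most $H^{CH}$ values. The third is determined by the signs of $2H^2$ quadratic polynomials in $6H$ real variables, namely the coordinates of the points and, for each test, $\cos\theta$, $\sin\theta$ and the two endpoints of $I$. By the Warren bound, $r$ polynomials of degree at most $d$ in $s$ variables, with $r\ge s\ge2$, have at most $(50dr/s)^s$ sign patterns \cite[Theorem~6.2.1]{Matousek}. So the third item also takes at most $H^{CH}$ values. In total, there are at most $\exp(CnK\log n)$ decoded graphs.

By Hoeffding's inequality, at most $2^{n_2}e^{-n_2/8}$ graphs differ from a given graph in at most $n_2/4$ pairs. Each of the $2^{n_2}$ graphs is this close to a decoded graph. Hence $CnK\log n\ge n_2/8$, which proves the proposition.
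\end{proof}

\end{document}
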